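# Minimax Regression Quantiles in Nonlinear Models: Optimal Normal Approximation and the Exact Rate of Disagreement

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

**Abstract**

We sharpen the limit theorem for the minimax quantile regression estimator of Bache (2010). The data are i.i.d. and the number of parameters is fixed. The model is correctly specified and identified, with bounded smooth derivatives, and the response density is positive and Lipschitz near the quantile. We show that the normal approximation has error $O(n^{-1/2})$ over convex sets. Under a Cramér condition on the gradient of the model, the same rate holds in total variation. Under that condition, and with at least three parameters if there is an intercept, the minimax and check-loss estimators are *equal* except with probability $(\kappa+o(1))/\sqrt n$. The constant $\kappa$ is an explicit average of the intrinsic curvature of the model. When $\kappa>0$, their difference on the exceptional event is of order $1/n$, with a Laplace mixture as its limit law. In linear models the two problems have the same solutions in every sample.

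Keywords: Nonlinear quantile regression, minimax estimation, Berry–Esseen bound, intrinsic curvature
JEL Classifications: C13, C14, C21

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) minimise the check loss. Following Li (1996), Bache (2010) proposed to compare parameter values in pairs through a deviance, and to choose the value whose worst comparison is least bad. His main result is that this minimax estimator is consistent and has the same normal limit as the usual one. It leaves open how accurate the limit is, and how different the two estimators really are.

For the check-loss estimator, arguments based on the Bahadur representation give an error of about $n^{-1/4}$. More is known in *linear* models. De Angelis, Hall and Young (1993) obtained Edgeworth expansions for smooth random designs. Portnoy (2012) approximated the density with relative error $O(n^{-1/2}\log^{3/2}n)$ for fixed designs satisfying a Cramér-type condition. Franguridi, Gafarov and Wüthrich (2021) showed that different exact solutions of the estimating equations agree to nearly $O_p(1/n)$. For nonlinear models, the results we know, such as Weiss (1991) and Oberhofer and Haupt (2016), give a normal limit without a rate.

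We treat smooth, correctly specified nonlinear models of fixed dimension, under assumptions (A1)–(A3) below. There the check loss need not be convex, and the deviance is discontinuous. Theorem 1 gives the optimal rate $n^{-1/2}$ for both estimators. It holds over convex sets without further conditions on the design, and in total variation under a Cramér condition (A4). Theorem 2, also under (A4), shows that the two distributions agree to $O(1/n)$ on convex sets. Excluding two-parameter models with an intercept, it also determines the probability and the size of a disagreement. Our smoothness assumptions are stronger than Bache's, and we do not use his theorems.

The proofs count parameter values that interpolate $p$ observations. This idea goes back to Bassett and Koenker (1978). Counting solutions through their intensity is the method of Skovgaard (1990) and Almudevar, Field and Robinson (2000). Our smoothing device is that of Stone (1965), and Portnoy (2012) uses a similar one. The new steps are the global control of the non-convex problem from one interpolating point, and the solution of the minimax game between two neighbouring ones.

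## 2. Some Notation and Assumptions

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(Y,X)$. Fix $\tau\in(0,1)$ and a measurable model $\mu(x,\theta)$, $\theta\in\Theta\subset\mathbb R^p$. Write $\mu_i^\theta=\mu(x_i,\theta)$, and use dots for derivatives in $\theta$. Bache's deviance, multiplied by $n$, is

$$\mathcal D(\theta,\vartheta)=\sum_{i=1}^n(\mu_i^\vartheta-\mu_i^\theta)\big[\tau-1\{y_i\le(\mu_i^\theta+\mu_i^\vartheta)/2\}\big].$$

Put $M(\theta)=\sup_{\vartheta\in\Theta}\mathcal D(\theta,\vartheta)$. The minimax estimator $\hat\theta$ is any measurable minimiser of $M$. If the infimum is not attained, $\hat\theta$ is any point with $M(\hat\theta)\le\inf M+n^{-2}$. The usual estimator $\check\theta$ is any measurable minimiser of

$$L(\theta)=\sum_i\rho(y_i-\mu_i^\theta),\qquad \rho(r)=r(\tau-1\{r\le0\}).$$

The deviance is antisymmetric, so

$$-\mathcal D(\theta,\hat\theta)\le M(\hat\theta)\le M(\theta)+n^{-2}\quad\text{for all }\theta. \tag{1}$$

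Also, if $\mathcal D(\theta,\vartheta)<0$ for all $\vartheta\neq\theta$, then $\hat\theta=\theta$.

We assume the following.

**(A1)** $\Theta$ is compact and convex, with $\theta_0$ in its interior. The derivatives $\dot\mu,\ddot\mu$ are bounded, and $\ddot\mu$ is Lipschitz in $\theta$, uniformly in $x$.

**(A2)** $\mathbb P(Y\le\mu(x,\theta_0)\mid X=x)=\tau$. On an interval of fixed length centred at $\mu(x,\theta_0)$, the conditional law has a density $f(\cdot|x)$ that is Lipschitz, bounded, and bounded away from zero, uniformly in $x$.

**(A3)** $\mathbb P\{\mu(X,\theta)\ne\mu(X,\theta_0)\}>0$ for $\theta\ne\theta_0$, and $V=\mathbb E\dot\mu\dot\mu^\top$ is nonsingular.

Inside expectations, $\dot\mu$, $\ddot\mu$ and $f$ without arguments are evaluated at $X$, $\theta_0$ and $\mu(X,\theta_0)$. Put

$$\Gamma=\mathbb E f\dot\mu\dot\mu^\top,\qquad \Sigma=\tau(1-\tau)V,\qquad \Omega=\Gamma^{-1}\Sigma\Gamma^{-1}.$$

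Some results need a Cramér condition.

**(A4)** For a neighbourhood $U$ of $\theta_0$,
$$\limsup_{|t|\to\infty}\ \sup_{\theta\in U}\big|\mathbb Ee^{\mathrm it^\top\dot\mu(X,\theta)}\big|<1.$$
Alternatively (the *intercept case*), $p\ge2$, the first coordinate of $\dot\mu$ is identically one, and the other coordinates satisfy this condition.

Constants $c,C>0$ depend only on the model and the law of $(Y,X)$, and may change between lines. In proofs, $n$ is large. We write $\phi_\Omega$ for the $\mathcal N(0,\Omega)$ density, $\omega(z)=(1+|z|)^{-p-1}$, $I=[\tau-1,\tau]$ and $\lambda=\log^2n$.

## 3. Vertices and the Minimax Criterion

Let $z=\sqrt n(\theta-\theta_0)$ and $\mathcal N_n=\{\theta:|z|\le\lambda^2\}$. For $\theta\in\mathcal N_n$ put

$$r_i=y_i-\mu_i^\theta,\quad \psi_i=\tau-1\{r_i\le0\},\quad v_i=\dot\mu_i^\theta,\quad w_i=f(\mu_i^\theta|x_i),\quad \Delta_i(h)=\mu_i^{\theta+h}-\mu_i^\theta.$$

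Given a set $J$ of at most $p$ indices, define

$$S=\sum_{i\notin J}\psi_iv_i,\qquad \mathcal P=\Big\{\sum_{j\in J}\alpha_jv_j:\alpha_j\in I\Big\}.$$

Split the indices outside $J$, in their natural order, into two halves.

**Lemma 1. A global bound:** Assume (A1)–(A3). There are statistics $T_1,T_2\ge1$, each a Borel function of $\theta$ and of one half, with $\mathbb P(T_\iota>t)\le Ce^{-ct}$ for fixed $(\theta,J)$. With $T=\max(T_1,T_2)$, the following hold in every sample, whenever $\theta+h\in\Theta$.

(i) $|S-\mathbb ES|\le C\sqrt nT$ and $\sup_\vartheta\|\sum_{i\notin J}\psi_i\ddot\mu_i^\vartheta\|\le C\sqrt n(T+|z|)$.

(ii) If $n|h|\ge T$, at least $cn|h|$ indices $i\notin J$ satisfy $r_i\Delta_i(h)>0$ and $|\Delta_i(h)|-2|r_i|\ge c|h|$.

(iii) If $J=\{i:r_i=0\}$, both $\mathcal D(\theta,\theta+h)$ and $L(\theta)-L(\theta+h)$ are at most

$$\min_{q\in\mathcal P}(S+q)^\top h+C\sqrt n(T+|z|)|h|^2-cn|h|^21\{n|h|\ge T\}. \tag{2}$$

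Proof: (i) The summands $\psi_i\ddot\mu_i^\vartheta$ are bounded and Lipschitz in $\vartheta$. By Hoeffding's inequality and chaining (Van der Vaart and Wellner, 1996, Section 2.2), the supremum of their centred sum over a half, divided by $\sqrt n$, has sub-Gaussian tails. The same holds for the summands $\psi_iv_i$. Let $T_\iota$ dominate both quantities, and use $|\mathbb E(\psi_i|x_i)|\le C|z|/\sqrt n$.

(ii) By (A1), (A3) and compactness, $\mathbb E\Delta_i(h)^2\ge c|h|^2$. Since $|\Delta_i(h)|\le C|h|$, there is $c_1>0$ with $\mathbb P(|\Delta_i(h)|\ge c_1|h|)\ge c_1$. For a small $c_2\le c_1/8$, (A2) then gives probability at least $c|h|$ to the event

$$|\Delta_i(h)|\ge c_1|h|,\qquad 0<r_i\operatorname{sign}\Delta_i(h)\le c_2|h|.$$

Such an observation meets the requirements of (ii) at every $h'$ with $|h'-h|\le c|h|$.

For each $l\ge0$ fix a $c2^l/n$-net of $\Theta$. Boundedly many of its points cover the shell $2^l\le n|h|<2^{l+1}$. By Chernoff's bound, a given half contains at least $c2^l$ such observations for each of these points, except with probability $Ce^{-c2^l}$. Let $T_\iota$ also dominate the least $2^l$ from which on this is true.

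(iii) Let $r_i\ne0$. Checking signs, as in the identity of Knight (1998), shows that the $i$th summand of either expression is at most

$$\psi_i\Delta_i-(|\Delta_i|-2|r_i|)_+1\{r_i\Delta_i>0\}.$$

If $r_i=0$, both summands equal $\min_{\alpha\in I}\alpha\Delta_i$. Now apply Taylor's formula, (i) and (ii). □

A **vertex** is a pair $(\theta,J)$ with $\theta\in\mathcal N_n$, $J=\{i:r_i=0\}$ and $|J|=p$, such that the matrix $B$ with columns $v_j$, $j\in J$, is invertible.

To smooth $S$, fix a density whose Fourier transform is smooth and supported in a sufficiently small ball. It has moments of all orders. Let $u=u_1+u_2$, where $u_1,u_2$ are i.i.d. and independent of the data. We use two versions.

- *Coarse smoothing.* Each $u_\iota$ has this density, and $\mathrm m$ is Lebesgue measure.
- *Fine smoothing*, used under (A4). Each $u_\iota$ is $n^{-2}$ times such a vector, and $\mathrm m$ is again Lebesgue measure, except in the intercept case. There we set the first coordinate of $u_\iota$ to zero. We take $\mathrm m$ to be counting measure on the lattice carrying the first coordinate of $-S$, times Lebesgue measure on $\mathbb R^{p-1}$.

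With fine smoothing, $|u_1|+|u_2|\le n^{-3/2}$ except with probability $O(n^{-k})$, for every $k$. Put $\bar T=T+|z|+|u_1|+|u_2|$.

We need two facts about $\mathrm m$. First, for intervals $E_1,\dots,E_p$,

$$\mathrm m\big(B(E_1\times\dots\times E_p)\big)=|\det B|\prod_j|E_j|, \tag{3}$$

provided, in the intercept case, that one interval has length one. Indeed, the first coordinate of $B\alpha$ is then $\sum_j\alpha_j$, and it crosses the lattice once along that interval.

Second, within a fixed bounded set, the $\eta$-neighbourhood of $\partial\mathcal P$ has measure at most $C\eta$, because it lies in $2p$ slabs. In the intercept case each slab is parallel to some bounded $v_j$ with first coordinate one, so it is uniformly transversal to the lattice hyperplanes.

**Lemma 2. Local limit:** Assume (A1)–(A3), and (A4) for fine smoothing. Fix $\theta\in\mathcal N_n$ and $|J|=p$. Then $u-S$ has an $\mathrm m$-density $g_n$ with

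$$n^{p/2}g_n(y)=\phi_\Sigma(\Gamma z)+O(n^{-1/2}\omega(z)), \tag{4}$$

uniformly for bounded $y$. For every $k$, every $t\ge1$ and every Borel subset $E$ of a fixed ball,

$$\mathbb P(u-S\in E,\ \bar T\ge t)\le C_kn^{-p/2}\,\mathrm m(E)\,(t+|z|)^{-k}. \tag{5}$$

Proof: Let $\varphi$ be the characteristic function of $-\psi_iv_i$. This vector is bounded, with mean $\Gamma z/\sqrt n+O(|z|^2/n)$ and covariance $\Sigma_\theta=\Sigma+O(|z|/\sqrt n)$. Hence $|\varphi(t)|\le e^{-c|t|^2}$ on a small fixed ball.

Conditioning on $x_i$ gives $|\varphi(t)|\le1-c\,\mathbb E\sin^2(t^\top v_i/2)$. Under (A4), this is at most $1-c$ outside any fixed neighbourhood of zero, where $|t_1|\le\pi$ in the intercept case. To pass from large to moderate frequencies, use $1-|\chi(2t)|^2\le4(1-|\chi(t)|^2)$, valid for any characteristic function $\chi$. In the intercept case, if $t_2,\dots,t_p$ are very small, then $t^\top v_i$ is close to $t_1$ and the bound is immediate.

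Apply Fourier inversion with a smooth cutoff near zero. The outer part vanishes for coarse smoothing, and is $O(n^{2p}e^{-cn})$ for fine smoothing. In the inner part, centre the sum and replace $t$ by $t/\sqrt{n-p}$. The logarithm of the centred characteristic function is $-t^\top\Sigma_\theta t/2$ plus a smooth term of third order. So the resulting integrand differs from $e^{-t^\top\Sigma_\theta t/2}$ by $O(n^{-1/2})$ in $L^1$, as do its derivatives up to order $p+1$. Therefore

$$(n-p)^{p/2}g_n(y)=\phi_{\Sigma_\theta}(x)+O(n^{-1/2}\omega(x)),$$

where $x=(y+\mathbb ES)/\sqrt{n-p}=-\Gamma z+O((1+|z|^2)/\sqrt n)$. This gives (4).

The same inversion bounds by $Cn^{-p/2}$ the density of $u_\iota$ minus the sum over half $\iota$. If $u-S$ is bounded, Lemma 1(i) and $|\mathbb ES|\ge c\sqrt n|z|$ give $|z|\le C(T+|u|)$. So on the event in (5), $T_\iota+|u_\iota|\ge c(t+|z|)$ for one $\iota$. Use the tail bound for that half and the density bound for the other. □

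At a vertex let $\delta=\operatorname{dist}(u-S,\partial\mathcal P)$, and fix a large constant $K$. The vertex is

- **regular** if $u-S\in\mathcal P$ and $\delta>K\bar T^2/\sqrt n$;
- **critical** if $\operatorname{dist}(u-S,\mathcal P)\le1$ and $\delta\le K\bar T^2/\sqrt n$.

The *intensity* of a class of vertices is the density, in $z$, of their expected number.

**Lemma 3. Counting vertices:** Under the assumptions of Lemma 2, for all $k$, $t\ge1$ and $s>0$:

(i) Vertices with $u-S\in\mathcal P$ have intensity $\phi_\Omega(z)+O(n^{-1/2}\omega(z))$. Those among them with $\bar T\ge t$ have intensity at most $C_k(t+|z|)^{-k}$.

(ii) Critical vertices with $\bar T\ge t$ and $|\det B|\le s$ have intensity at most $C_kn^{-1/2}\min(s,1)(t+|z|)^{-k}$.

Proof: Condition on $x_J$, on $u$, and on the other observations. Apply the change of variables formula, with multiplicities, to $\theta\mapsto(\mu_j^\theta)_{j\in J}$. For any nonnegative Borel function $G$ of these quantities and $\theta$,

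$$\mathbb E\sum_{\text{vertices}}G=n^{-p/2}\binom np\int_{|z|\le\lambda^2}\mathbb E\big[|\det B|\,w_1\cdots w_p\,G\big]\,dz. \tag{6}$$

On the right, $\theta$ is fixed, $J=\{1,\dots,p\}$, and $x_J$ is independent of $(u,S,T)$.

By (3), $\mathrm m(\mathcal P)=|\det B|$. Expanding the determinants gives

$$\mathbb E[(\det B)^2w_1\cdots w_p]=p!\det\mathbb E[w_1v_1v_1^\top]=p!\det\Gamma+O(|z|/\sqrt n).$$

Since $\det\Gamma\,\phi_\Sigma(\Gamma z)=\phi_\Omega(z)$, part (i) follows from (4) and (5).

For (ii), on $2^l\le\bar T<2^{l+1}$ the point $u-S$ lies in a bounded set of measure at most $C4^l/\sqrt n$. Apply (5) with exponent $k+3$ and sum over $l$. □

**Theorem 1. Normal approximation of the minimax estimator:** Assume (A1)–(A3), and let $W\sim\mathcal N(0,\Omega)$.

(i) $n(\hat\theta-\check\theta)=O_p(1)$, and
$$\sup_{E\text{ convex}}\big|\mathbb P\{\sqrt n(\hat\theta-\theta_0)\in E\}-\mathbb P\{W\in E\}\big|\le Cn^{-1/2}.$$

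(ii) If (A4) also holds, the supremum may be taken over all Borel sets, and $\mathbb P(\hat\theta\ne\check\theta)\le Cn^{-1/2}$.

The same approximations hold for $\check\theta$.

Proof: At a regular vertex, $\min_{q\in\mathcal P}(S+q)^\top h\le u^\top h-\delta|h|$. Moreover $\bar T\le Cn^{1/4}$, because $\delta$ is bounded. The middle term of (2) is therefore absorbed by the last term when $n|h|\ge T$. For $K$ large, it is absorbed by $\delta|h|/2$ when $n|h|<T$. Thus

$$\max\{\mathcal D(\theta,\theta+h),\,L(\theta)-L(\theta+h)\}\le u^\top h-\tfrac12\delta|h|-cn|h|^21\{n|h|\ge T\}. \tag{7}$$

In particular $\theta$ is the unique minimiser of $L(\vartheta)+u^\top\vartheta$, so there is at most one regular vertex.

The intensity of regular vertices is consequently a sub-probability density. By Lemma 3, it is within $Cn^{-1/2}$ of $\phi_\Omega$ in $L^1$. Hence a regular vertex exists with probability at least $1-Cn^{-1/2}$, and its position $z$ is within $Cn^{-1/2}$ of $W$ in total variation.

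For (ii), use fine smoothing. When $|u|\le n^{-3/2}$, the right side of (7) is negative for all $h\neq0$. Both estimators then equal the regular vertex.

For (i), use coarse smoothing. By (7), $M(\theta)\le C\bar T^2/n$. Then (1) and (7) put both estimators within $C\bar T/n$ of the regular vertex. Lemma 3(i) gives the first claim.

For convex $E$, the set $\{z:\operatorname{dist}(z,\partial E)\le\eta\}$ has $\omega$-measure at most $C\eta$ (Bhattacharya and Ranga Rao, 1976, Theorem 3.1). By Lemma 3(i), the probability of a regular vertex with $\operatorname{dist}(z,\partial E)\le C\bar T/\sqrt n$ is at most

$$C\sum_{l\ge0}4^{-l}\int_{\operatorname{dist}(z,\partial E)\le C2^l/\sqrt n}\omega(z)\,dz\le Cn^{-1/2}. \tag{8}$$

Outside this event, the vertex and the rescaled estimators lie on the same side of $\partial E$. □

The rate cannot be improved. Take $\Theta$ to be a box and $\theta_0=0$. Replace the last coordinate $\theta_p$ by $\chi(\theta_p)$, where $\chi$ is smooth, $\chi'>0$, and $\chi(t)=t+t^2$ near zero. This preserves the assumptions and $\Omega$. The event $\sqrt n\hat\theta_p\le1$ becomes $\sqrt n\chi(\hat\theta_p)\le1+n^{-1/2}$. The two normal probabilities differ by at least $cn^{-1/2}$, so one of the parametrisations has an error of that order.

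## 4. Behavior of the deviance function along an edge

To find the exact probability of disagreement, we must account for the samples without a regular vertex. Throughout this section we assume (A1)–(A4) and use fine smoothing.

We first record a consequence of (2). Suppose that a vertex has $\bar T\le C\lambda^2$ and $\operatorname{dist}(-S,\mathcal P)\le n^{-1/4}$. Then (2) is at most $-cn|h|^2$ for $n|h|\ge T$, and $M(\theta)=o(T^2/n)$. By (1),

$$|\hat\theta-\theta|\le T/n,\qquad|\check\theta-\theta|\le T/n. \tag{9}$$

**Lemma 4. Existence of a vertex:** With probability $1-O(1/n)$, the following all hold: $|u_1|+|u_2|\le n^{-3/2}$; $\check\theta\in\mathcal N_n$; no point of $\mathcal N_n$ has more than $p$ zero residuals; every vertex has $T\le\lambda$; and some vertex is regular or critical.

Proof: A Lipschitz image of $\mathcal N_n$ in $\mathbb R^{p+1}$ is a null set, so the claim on zero residuals holds almost surely. The claim on $T$ follows from (6).

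Take an $n^{-3}$-net of $\mathcal N_n$ containing $\theta_0$. By union bounds, we may assume that $T\le\lambda$ at every net point, with $J=\emptyset$. By Chernoff's bound, we may also assume that at every point of $\mathcal N_n$ at most $\sqrt n$ residuals satisfy $|r_i|\le\lambda^2/n$.

Applying (2) at $\theta_0$ gives $|\check\theta-\theta_0|\le C\lambda/\sqrt n$. Adding (2) for $h$ and $-h$ gives

$$L(\theta+h)+L(\theta-h)-2L(\theta)\ge cn|h|^2,\qquad|h|=\lambda/n,$$

at the net points. Since $L$ is $Cn$-Lipschitz, this extends to all of $\mathcal N_n$. Apply it at midpoints and use the minimality of $\check\theta$. This yields $L(\vartheta)-L(\check\theta)\ge cn|\vartheta-\check\theta|^2$ on the boundary of the ball $\mathcal B=\{\vartheta:|\vartheta-\check\theta|\le2\lambda/n\}$.

Let $Q_\vartheta=\sum_{i\le n}\psi_i\ddot\mu_i^\vartheta$, with the signs also taken at $\vartheta$. At most $\sqrt n$ signs change on $\mathcal B$, so $Q_\vartheta$ varies there by at most $C\sqrt n$. Put $H=\sqrt n+\sup_{\mathcal B}\|Q_\vartheta\|$. Comparison with a net point gives $H\le C\sqrt n\lambda^2$. Hence $L(\vartheta)-H|\vartheta-\check\theta|^2$ attains its minimum over $\mathcal B$ at an interior point $\theta$.

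Suppose a unit vector $e$ were orthogonal to all $v_i$ with $r_i=0$. The second difference of this function at $\theta$, with step $te$, would be at most $(\|Q_\theta\|+C-2H+o(1))t^2$ as $t\to0$. This is negative, a contradiction. So $\theta$ is a vertex.

The first-order condition gives $\operatorname{dist}(-S,\mathcal P)\le2H|h|$, where $h=\check\theta-\theta$. Lemma 1(i) at this vertex gives $H\le C\sqrt n\bar T$. Since $L(\theta)\ge L(\check\theta)$, (2) forces $n|h|<T$. Thus $\operatorname{dist}(u-S,\mathcal P)\le C\bar T^2/\sqrt n$, which suffices for $K$ large. □

An **orientation** of a vertex is a choice of $j\in J$ and of an endpoint $\psi_j^*$ of $I$. Put $\varepsilon=1$ if $\psi_j^*=\tau-1$, and $\varepsilon=-1$ otherwise. Let $\alpha=B^{-1}(u-S)$. Define $d$ by $v_j^\top d=\varepsilon$ and $v_k^\top d=0$ for the other $k\in J$. Set

$$a=\sqrt n\,\varepsilon(\alpha_j-\psi_j^*),\qquad b=\frac1{2\sqrt n}\sum_{i\notin J}\psi_i\,d^\top\ddot\mu_i^\theta d,\qquad \ell=\min_{i\notin J,\ r_iv_i^\top d>0}\frac{nr_i}{v_i^\top d}.$$

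These are the rescaled slope, concavity and length of the edge leaving the vertex in direction $d$. The oriented vertex is **$R$-generic** if:

- $|u|\le n^{-3/2}$, $\bar T\le R$ and $|a|\le R$;
- the numbers $|\det B|$, $|a|$, $|a-b\ell|$, $|a-2b\ell|$ and $n|r_i|$, $i\notin J$, are all at least $1/R$;
- the other $\alpha_k$ lie in $I$, at distance at least $1/R$ from its endpoints.

**Lemma 5. The game on an edge:** Fix $R$. For large $n$, the following holds at every $R$-generic oriented vertex. The estimators differ if and only if $0<a<2b\ell$. In that case $\check\theta$ has $p$ zero residuals with independent gradients, $\check\theta=\theta$ if and only if $a>b\ell$, and uniformly

$$n(\hat\theta-\theta)=\Big(\ell-\frac a{2b}\Big)d+o(1).$$

Proof: Constants may depend on $R$. Take $J=\{1,\dots,p\}$ and $j=1$. Both $d$ and $b$ are bounded. Also $c\le\ell\le C$, the upper bound coming from Lemma 1(ii) in direction $d$. By (9), both estimators are within $C/n$ of $\theta$.

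*Coordinates.* On a ball $|\vartheta-\theta|\le C'/n$, with $C'$ large, use the coordinates

$$t=n\varepsilon(\mu_1^\vartheta-y_1),\qquad\zeta_k=n(\mu_k^\vartheta-y_k),\quad k=2,\dots,p.$$

The inverse map has first derivatives $O(1/n)$ and second derivatives $O(n^{-2})$. Along $\zeta=0$, the $i$th residual multiplied by $n$ equals $nr_i-tv_i^\top d+O(1/n)$, with the same error in its derivative.

So the first $t>0$ at which a residual $i^*\notin J$ vanishes is $\ell_n=\ell+o(1)$, and $|v_{i^*}^\top d|\ge c$. The *edge* is the set $\zeta=0$, $0\le t\le\ell_n$.

Put $\psi_i^*=\psi_i$ for $i\notin J$, and freeze the signs of the edge:

$$L^*(\vartheta)=\sum_{i\notin\{2,\dots,p\}}\psi_i^*(y_i-\mu_i^\vartheta)+\sum_{k=2}^p\rho(y_k-\mu_k^\vartheta).$$

The first sum has gradient $-u+(\alpha_1-\psi_1^*)v_1+\sum_{k\ge2}\alpha_kv_k$ at $\theta$. On the ball its Hessian is $-\sum_{i\notin J}\psi_i\ddot\mu_i^\theta+O(1)$. Moreover $\alpha_k\zeta_k+\rho(-\zeta_k)\ge|\zeta_k|/R$. The chain rule now gives

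$$n^{3/2}\{L^*(t,\zeta)-L^*(\theta)\}\ge G(t)+c\sqrt n|\zeta|, \tag{10}$$

with equality when $\zeta=0$, where $G(t)=at-bt^2+o(1)$ in the $C^2$ norm.

*The check loss.* The difference $L-L^*$ is the sum of the absolute residuals whose signs disagree with those of the edge. Using the indices $1$ and $i^*$,

$$n^{3/2}\{L(t,\zeta)-L(\theta)\}\ge G(t)+c\sqrt n\{|\zeta|+\operatorname{dist}(t,[0,\ell_n])\},$$

with equality on the edge. So $\check\theta$ lies on the edge and minimises $G$ over $[0,\ell_n]$.

*The deviance.* For $\theta'=(s,0)$ on the edge and any $\vartheta\in\Theta$, checking signs gives the identity

$$\mathcal D(\theta',\vartheta)=L^*(\theta')-L^*(\vartheta)-\sum_{i\in F}|\mu_i^\vartheta-\mu_i^{\theta'}|. \tag{11}$$

Here $F$ consists of the $i\notin\{2,\dots,p\}$ with $\tau-1\{y_i\le(\mu_i^{\theta'}+\mu_i^\vartheta)/2\}\ne\psi_i^*$.

Let $\vartheta=\theta+h$ with $n|h|\ge C'$. The indices of Lemma 1(ii) belong to $F$ and contribute at least $cn|h|^2$. By Taylor's formula, $L^*(\theta')-L^*(\vartheta)\le C\sqrt n|h|^2$. Hence $\mathcal D(\theta',\vartheta)<0$.

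Now let $\vartheta=(t,\zeta)$ be in the ball, and note that $|G(s)-G(t)|\le C|t-s|$. Call $\vartheta$ *admissible* if $|\zeta|<n^{-1/4}|t-s|$ and neither $1$ nor $i^*$ belongs to $F$. This implies

$$-s\le t\le s+(2+o(1))(\ell_n-s). \tag{12}$$

If $\vartheta$ is not admissible, then either the $\zeta$ term in (10) dominates, or an index in $F$ contributes at least $c|t-s|/n$. Therefore

$$n^{3/2}\mathcal D(\theta',\vartheta)\le\begin{cases}G(s)-G(t),&\vartheta\text{ admissible},\\-cn^{1/4}(|t-s|+|\zeta|),&\text{otherwise}.\end{cases} \tag{13}$$

We will use $G(s)-G(t)=(s-t)\{a-b(s+t)+o(1)\}$, and the fact that (12) puts $s+t$ in $[0,2\ell+o(1)]$.

*Agreement.* If $a$ and $a-2b\ell$ are both positive, then $\check\theta$ is the point $s=0$. If both are negative, it is $s=\ell_n$. In either case $G(s)-G(t)<0$ for all $t\ne s$ satisfying (12). If $a<0<a-2b\ell$, then $b\le-c$, so $G$ is strictly convex with its minimum inside the edge. In all three cases (13) shows that $\mathcal D(\check\theta,\vartheta)<0$ for every $\vartheta\ne\check\theta$. Hence $\hat\theta=\check\theta$.

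*Disagreement.* Let $0<a<2b\ell$. Then $b\ge c$ and $G$ is strictly concave. So $\check\theta$ is the endpoint $0$ if $a>b\ell$, and the endpoint $\ell_n$ if $a<b\ell$. Both endpoints have $p$ zero residuals with independent gradients.

Maximising the convex function $G(s)-G(t)$ over (12) gives $n^{3/2}M(s,0)\le\Psi(s)+o(1)$, where

$$\Psi(s)=\max\{2as,\ 2(2b\ell-a)(\ell-s)\}.$$

In particular $M(\hat\theta)\le Cn^{-3/2}$. Write $\hat\theta=(\hat s,\hat\zeta)$. Apply (1) and (13) with $\theta'$ equal to each endpoint. This shows that $\hat\zeta=o(1)$ and $\operatorname{dist}(\hat s,[0,\ell])=o(1)$.

Fix a small $\eta>0$, and take $\vartheta=(t,0)$ with $\hat s+t$ equal to $\eta$ or $2\ell-\eta$. All midpoint residuals with $i\notin\{2,\dots,p\}$ then have the signs of the edge. Hence

$$n^{3/2}\mathcal D(\hat\theta,\vartheta)=n^{3/2}\{L^*(\hat\theta)-L^*(\vartheta)\}\ge G(\hat s)-G(t).$$

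As $\eta$ is arbitrary, $n^{3/2}M(\hat\theta)\ge\Psi(\hat s)-o(1)$.

The function $\Psi$ is V-shaped, with slopes bounded away from zero, and has its minimum at $\ell-a/(2b)$. So $\hat s=\ell-a/(2b)+o(1)$. This point is bounded away from both endpoints. □

Thus a generic disagreement occurs when both ends of an edge are local minima of the check loss. The usual estimator picks an end, while the minimax estimator lies between them.

For $e\in\mathbb R^p$, put $\gamma_e=e^\top\ddot\mu\,e$ and

$$\sigma(e)^2=\tau(1-\tau)\,\mathbb E\big(\gamma_e-\dot\mu^\top\Gamma^{-1}\mathbb E[f\dot\mu\gamma_e]\big)^2,\qquad\Lambda(e)=\mathbb E\big[f\,|\dot\mu^\top e|\big].$$

The quantity $\sigma(e)$ measures the part of the second derivative outside the span of the first derivatives. It is a version of the intrinsic curvature of Bates and Watts (1980).

Let $(f_k,\dot\mu_k)$, $k=2,\dots,p$, be independent copies of $(f,\dot\mu)$. Define $\nu$ by $e^\top\nu=\det(e,\dot\mu_2,\dots,\dot\mu_p)$ for all $e$, with $\nu=1$ if $p=1$. Let $\xi$ be independent of these, with density $e^{-|x|}/2$.

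**Theorem 2. Disagreement of the two estimators:** Assume (A1)–(A4).

(i) Uniformly over convex sets $E$,
$$\big|\mathbb P\{\sqrt n(\hat\theta-\theta_0)\in E\}-\mathbb P\{\sqrt n(\check\theta-\theta_0)\in E\}\big|\le C/n.$$

(ii) In the intercept case, suppose also that $p\ge3$. Then

$$\sqrt n\,\mathbb P(\hat\theta\ne\check\theta)\longrightarrow\kappa=\frac{\mathbb E[f_2\cdots f_p\,\sigma(\nu)]}{\sqrt{2\pi}\,(p-1)!\,\det\Gamma}.$$

More generally, for bounded continuous $g$,

$$\sqrt n\,\mathbb E\big[g(n(\hat\theta-\check\theta));\ \hat\theta\ne\check\theta\big]\longrightarrow\frac{\mathbb E\big[f_2\cdots f_p\,\sigma(\nu)\,g\big(\xi\nu/(2\Lambda(\nu))\big)\big]}{\sqrt{2\pi}\,(p-1)!\,\det\Gamma}, \tag{14}$$

where the integrand is zero when $\nu=0$.

Proof: (i) On the event of Lemma 4, a disagreement rules out a regular vertex. So there is a critical vertex, and (9) applies to it. If exactly one rescaled estimator lies in $E$, this vertex has $\operatorname{dist}(z,\partial E)\le\bar T/\sqrt n$. Repeat (8) with Lemma 3(ii), which supplies a further factor $n^{-1/2}$.

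(ii) *Step 1: the joint limit of $(a,b,\ell)$.* In the integrand of (6), fix $z$, an orientation with $j=1$, and $x_J$ such that $B$ is invertible at $\theta_0$. In limits below, $B$ and $d$ are evaluated at $\theta_0$. For $\beta\in\mathbb R$ and $\ell_0\ge0$, consider the complex measure

$$\mathbb E\big[e^{\mathrm i\beta b}1\{\ell>\ell_0\};\ u-S\in dy\big].$$

Its Fourier transform is that of $u$ times the $(n-p)$th power of a one-observation factor. The indicator removes from each observation an event of probability $(\ell_0\Lambda(d)+o(1))/n$. So at frequency $t/\sqrt n$ the transform converges to

$$e^{-\ell_0\Lambda(d)}\,\mathbb E\exp\Big\{-\mathrm it^\top(Z_1-\Gamma z)+\tfrac{\mathrm i\beta}2\big(Z_2-\mathbb E[f\gamma_d\dot\mu^\top]z\big)\Big\}.$$

Here $(Z_1,Z_2)$ is centred Gaussian, with covariance $\tau(1-\tau)$ times the second moment matrix of $(\dot\mu,\gamma_d)$.

For small $t$, the one-observation factor has modulus at most $1-c|t|^2+C/n$. At the other frequencies in Lemma 2, its modulus is at most $1-c+O(n^{-1/2})$. Fourier inversion and dominated convergence therefore apply. The density of the measure, multiplied by $n^{p/2}$, converges uniformly for bounded $y$ to

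$$e^{-\ell_0\Lambda(d)}\,\phi_\Sigma(\Gamma z)\,\mathbb E\Big[\exp\Big\{\tfrac{\mathrm i\beta}2\big(Z_2-\mathbb E[f\gamma_d\dot\mu^\top]z\big)\Big\}\,\Big|\,Z_1=\Gamma z\Big].$$

By (3), the set where $a\in[a_0,a_1]$ and all other $\alpha_k\in I$ has measure $|\det B|(a_1-a_0)/\sqrt n$. Integrate over this set and apply Lévy's continuity theorem.

It follows that $\sqrt n$ times the expected counting measure of such oriented vertices converges weakly wherever $z$, $a$ and $1/|\det B|$ are bounded. Domination in (6) comes from (5). The limit is

$$\frac{1}{(p-1)!\,\det\Gamma}\sum_{\varepsilon=\pm1}\mathbb E\Big[(\det B)^2f_1\cdots f_p\int_{\mathbb R}(\,\cdot\,)\,da\Big]. \tag{15}$$

In (15), $z=\Gamma^{-1}Z_1$ and $2b=Z_2-\mathbb E[f\gamma_d\dot\mu^\top]\Gamma^{-1}Z_1$. So, given $x_J$, we have $2b\sim\mathcal N(0,\sigma(d)^2)$, and $\ell$ is independent of $(z,b)$ and exponential with rate $\Lambda(d)$.

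*Step 2: almost all critical vertices are generic.* Fix $R_0$ such that $1/R_0$ is not an atom of the limiting $|\det B|$. By Lemma 3(ii), critical vertices with $\bar T>R_0$ or $|\det B|<1/R_0$ have expected number at most $C/(R_0\sqrt n)$.

Every other critical vertex has all $\alpha_k$ within $O(n^{-1/2})$ of $I$. It also has an orientation with $|a|\le R_1$, for some $R_1=R_1(R_0)\ge R_0$. Let $\mathcal K$ be the class of oriented vertices with $|z|\le R_0$, $|\det B|\ge1/R_0$, $|a|\le R_1$, and the other $\alpha_k$ within $1/R$ of $I$.

For $R\ge R_1$, each of the following affects an expected number at most $C(R_0)/(R\sqrt n)$ of members of $\mathcal K$.

- A second $\alpha_k$ is within $1/R$ of an endpoint. This follows from (3) and (5). In the intercept case, (3) needs a third coordinate, which is why we assume $p\ge3$.
- $\bar T>R$. This follows from (5).
- Some $n|r_i|<1/R$ with $i\notin J$. This has probability at most $C/R$ in each half, and the other half supplies the density bound.

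The event $|u|>n^{-3/2}$ is negligible. Finally, (15) is absolutely continuous in $a$, so it gives no mass to $a\in\{0,b\ell,2b\ell\}$. Hence the expected number of members of $\mathcal K$ that are not $R$-generic, multiplied by $\sqrt n$, tends to zero as first $n\to\infty$ and then $R\to\infty$.

*Step 3: counting disagreements.* Suppose that the event of Lemma 4 holds and that every critical vertex has an $R$-generic orientation. If the estimators differ, there is a critical vertex, and Lemma 5 shows that $\check\theta$ is itself a vertex. At this vertex $-S\in\mathcal P$. It is not regular, so it is critical and hence generic. Lemma 5, applied there, gives

$$b\ell<a<2b\ell. \tag{16}$$

Conversely, a generic oriented vertex satisfying (16) equals $\check\theta$, and the estimators then differ. So there is at most one such oriented vertex. It is critical, and it belongs to $\mathcal K$ unless $\bar T>R_0$ or $|\det B|<1/R_0$. At it, $n(\hat\theta-\check\theta)=(\ell-a/(2b))d+o(1)$.

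Let $n\to\infty$, then $R\to\infty$, then $R_0\to\infty$. By Steps 1 and 2, the left side of (14) converges to the integral of $g((\ell-a/(2b))d)$ over the region (16) with respect to (15).

*Step 4: the integral.* Substituting $s=\ell-a/(2b)$, the integral over $a$ equals $2b_+\int_0^{\ell/2}g(sd)\,ds$. Given $x_J$, its expectation is

$$\frac{\sigma(d)}{\sqrt{2\pi}}\int_0^\infty e^{-2s\Lambda(d)}g(sd)\,ds.$$

Summing over the two signs gives

$$\frac{\sigma(d)}{\sqrt{2\pi}\,\Lambda(d)}\,\mathbb E_\xi\, g\Big(\frac{\xi d}{2\Lambda(d)}\Big).$$

Now $\det B=\dot\mu_1^\top\nu$ and $d=\pm\nu/\det B$. Since $\sigma$ and $\Lambda$ are homogeneous of degrees two and one,

$$(\det B)^2f_1\frac{\sigma(d)}{\Lambda(d)}=f_1|\dot\mu_1^\top\nu|\frac{\sigma(\nu)}{\Lambda(\nu)}.$$

Averaging over $x_1$ leaves $\sigma(\nu)$. This proves (14). □

## 5. Examples: Linear and curved models

**Proposition: The linear model.** Let $\mu(x,\theta)=x^\top\theta$, with $\Theta$ compact and convex. In every sample, $M$ and $L$ have the same minimisers.

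Proof: This is the argument of Minty (1962). With $m=(\theta+\vartheta)/2$, the vector $-\sum_ix_i(\tau-1\{y_i\le x_i^\top m\})$ is a subgradient of $L$ at $m$. Therefore

$$2\{L(m)-L(\vartheta)\}\le\mathcal D(\theta,\vartheta)\le2\{L(\theta)-L(m)\}.$$

If $\theta$ minimises $L$, then $M(\theta)=0$. Otherwise $L$ decreases strictly on an initial part of the segment from $\theta$ to a minimiser. Taking $\vartheta$ there gives $M(\theta)>0$. □

So the numerical difference that Bache anticipated in the linear model can arise only from tie-breaking. Curvature produces a real difference.

**Proposition: Positivity of $\kappa$.** Assume (A1)–(A3), and suppose that $\mathbb P(e^\top\dot\mu=0)=0$ for all $e\neq0$. Then $\kappa=0$ if and only if every entry of $\ddot\mu(X,\theta_0)$ is almost surely a fixed linear combination of the coordinates of $\dot\mu(X,\theta_0)$.

Proof: Sufficiency is clear. For necessity, note that $\sigma(e)$ is the $L^2$ norm of a quadratic form in $e$ with values in $L^2$. Draw $p+1$ independent gradients. Almost surely, any $p$ of them are linearly independent.

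If $\kappa=0$, the form almost surely vanishes at each of the $\binom{p+1}2$ vectors $\nu_{kl}$ built by omitting gradients $k$ and $l$. For $i\neq j$, the product $(\dot\mu_i^\top e)(\dot\mu_j^\top e)$ is nonzero at $e=\nu_{kl}$ exactly when $\{i,j\}=\{k,l\}$. By a dimension count, the values at these vectors determine a quadratic form. So the form vanishes identically. □

As an illustration, take $\mu(x,\theta)=e^{\theta x}$, $\theta_0=0$, and $X$ uniform on $[0,1]$. Let the errors be independent of $X$ and satisfy (A2), with density $f$ at their $\tau$-quantile zero. Condition (A4) holds because $xe^{\theta x}$ has derivative in $x$ close to one for small $\theta$. Here $\Gamma=f/3$, $\sigma(1)^2=\tau(1-\tau)/80$ and $\Lambda(1)=f/2$. Hence

$$\kappa=\frac{3\sqrt{\tau(1-\tau)}}{f\sqrt{160\pi}}.$$

For median regression with standard normal errors, $\kappa\approx0.168$. Given a disagreement, $n(\hat\theta-\check\theta)$ converges in law to $\xi/f$.

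## 6. Directions for future research

Two cases are left open. First, with an intercept, $p=2$ and $n\tau$ an integer, the two coordinates of $\alpha$ approach the boundary together. The game is then no longer confined to one edge. Theorems 1 and 2(i) still apply, but we have not found the constant.

Second, under misspecification the sum $\sum_i\psi_i\ddot\mu_i$ can be of order $n$ rather than $\sqrt n$. Curvature then competes with the last term of (2), and the relation between the estimators may be quite different.
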